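# Limits of Gershgorin-Type Bounds for Directed Graph Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A set $S$ of $K$ samples on a directed graph with $N$ nodes can be judged by $f(S)=\lambda_{\min}(A+\mu L^\top L)$, where $A$ is the sampling mask and $L$ is the random-walk Laplacian. Li, Zhao and Cheung replace $f$ by a Gershgorin bound on a matrix that is first order in $L$. We determine how far such bounds can be tightened within two classes: bounds valid for all complex matrices with the entry moduli of $L$, and, on graphs of undirected girth above $3r$, sums of squares with supports of diameter at most $r$.

First, if the walk is doubly stochastic and $K<N/2$, no such bound exceeds $\mu\pi^2K^2/(N-2K)^2$. The constant $\pi^2$ is optimal. Yet on certain expanders every set has $f(S)=\Omega(\mu K/N)$ for $\mu\le1$.

Second, any level $\tau>0$ certified in these classes is also certified by a first-order bound with $O(K\log(N+\mu/\tau))$ samples, up to a factor that is constant for bounded in-degree and bounded $\mu$. A logarithmic factor is necessary.

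Third, for fixed $\mu$ and $r$, exactly maximizing the best bound of either class loses a factor $\Theta(N^2)$ in $f$ on worst-case weighted graphs.

## 1. Introduction

*Graph signal processing* studies data indexed by the nodes of a network [2]. In *graph sampling*, only a few nodes are observed and the rest of the signal is inferred. When the edges are directed, the variation operator is not symmetric, and its eigenvalues no longer determine the stability of this inference.

Sampling methods follow two main approaches. Spectral methods use eigenvectors or proxies for them [3, 4]. *Gershgorin disc alignment* methods instead maximize an inexpensive lower bound on a smallest eigenvalue [5, 6]. Li, Zhao and Cheung [1] brought the second approach to directed graphs. Their objective is the smallest eigenvalue of $A+\mu L^\top L$, and their main proposition bounds it through the discs of $\delta A+\rho L$. This step turns a system of $N+K$ equations into a square, first-order one. We ask whether a better use of discs could recover what is discarded.

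Two earlier lines of work describe the reach of such arguments. The first studies matrices with prescribed entry moduli [7, 8]. Camion and Hoffman [8] proved that all complex square matrices with given moduli are nonsingular exactly when a row permutation and a column scaling make them strictly diagonally dominant. The second studies local algorithms through graph covers. Ruozzi and Tatikonda [9] proved that all covers of a symmetric matrix with positive diagonal are positive definite exactly when the matrix is scaled diagonally dominant. We borrow the polygon argument of [8] and the local indistinguishability idea of [9]. Neither theorem quantifies what $K$ extra equations contribute to a Laplacian system.

We quantify this for modulus bounds on all graphs, and for local certificates on graphs without short cycles. The key observation is that each sample can alter the pattern of dominant entries of $L$ along only one directed path. This gives a sharp ceiling of order $\mu(K/N)^2$ for doubly stochastic walks (Proposition 2). It also shows that, for bounded in-degree and bounded $\mu$, a tightened form of the relaxation in [1] is optimal in these classes, instance by instance, up to a constant factor and logarithmic oversampling (Proposition 3). Finally, we find the exact order, $N^2$, of the worst-case loss from selecting samples with the best such bound (Proposition 4). *We know of no earlier limits for these classes of bounds in directed graph sampling.*

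## 2. Preliminaries

We use the model of [1]. A directed graph on $N$ nodes has positive weights, no self-loops and no sinks, and some node is reachable from all others. Its row-normalized adjacency matrix is $W$, and $L=I-W$ has rank $N-1$. Let $\Delta$ be the largest column sum of $W$. Then $\|W\|^2\le\Delta$, and $\Delta$ is at most the largest in-degree. Norms are Euclidean or spectral, and inequalities between vectors or matrices are entrywise.

*Distance* and *girth* refer to the underlying undirected multigraph. In particular, two opposite edges form a cycle of length two.

Let $S$ be a node set with complement $U$. If $L_{UU}$ is nonsingular, then
$$G_S\triangleq L_{UU}^{-1}=\sum_{k\ge0}W_{UU}^k$$
counts the expected visits of the random walk before it hits $S$. Hence $0\le (G_S)_{ij}\le (G_S)_{jj}$, these entries decrease as $S$ grows, and $G_SW_{US}$ is row-stochastic. If $L_{UU}y>0$ for some $y\ge0$, then $L_{UU}$ is nonsingular.

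We also use Ostrowski's comparison [10], which follows from the Neumann series. Let $B$ be nonsingular, with positive diagonal, nonpositive off-diagonal entries and nonnegative row sums. If a complex matrix $\tilde B$ has the same diagonal and $|\tilde B|\le|B|$, then
$$|\tilde B^{-1}|\le B^{-1},\qquad\text{so}\qquad \sigma_{\min}(\tilde B)\ge\sigma_{\min}(B).\tag{1}$$

## 3. Problem Formulation

### 3.1 The Sampling Objective

Let $|S|=K$ with $1\le K<N$, and let $A$ be the diagonal indicator matrix of $S$. Reconstruction with the graph shift variation penalty $\mu\|Lx\|^2$, $\mu>0$, has coefficient matrix $C=A+\mu L^\top L$. The objective of [1] and its optimum are
$$f(S)\triangleq\lambda_{\min}(C),\qquad f^*\triangleq\max_{|S|=K}f(S).$$
Testing on a constant signal gives $f(S)\le K/N<1$.

### 3.2 Two Classes of Lower Bounds

**Modulus Bounds.** Gershgorin's theorem holds for complex matrices and ignores the phases of off-diagonal entries, with or without diagonal scaling. The best lower bound on $f$ that is valid regardless of the phases in $L$ is
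$$g(S)\triangleq\min\left\{\lambda_{\min}(A+\mu\tilde L^*\tilde L):\ \tilde L\in\mathbb C^{N\times N},\ |\tilde L|=|L|\right\}.$$
Rotating a row of $\tilde L$ does not change $\tilde L^*\tilde L$, so we may always assume that $\tilde L$ has unit diagonal.

**Local Certificates.** A bound may also exploit signs within small neighborhoods. For $r\ge2$, an *$r$-local certificate* of level $\tau$ is an identity
$$C-\tau I=\sum_k B_k,$$
where each $B_k$ is positive semi-definite (PSD) and supported on nodes at pairwise distance at most $r$. Let $f_r(S)$ be the supremum of such $\tau$. For example, scaled Gershgorin discs applied directly to $C$ give a 2-local certificate.

Both $g$ and $f_r$ are at most $f$. We place no limit on the time spent finding a bound.

## 4. The Limits of Disc Alignment

### 4.1 The First-Order Bound

We first recall the bound of [1]. It is the square of the smallest scaled disc left-end of $\delta A+\rho L$, divided by the square of an eigenvector condition number. Its parameters satisfy $0<\delta\le1$ and $0<\rho\le\sqrt\mu$. By [1, Lemma 1], it is at most $\sigma_{\min}^2(\delta A+\rho L)$.

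We work with a tightened version that keeps one equation per node:
$$M_S\triangleq A+\sqrt\mu\,(I-A)L,\qquad h(S)\triangleq\sigma_{\min}^2(M_S).$$
We call $h$ the *first-order bound*. When $G_S$ exists, ordering the nodes as $(S,U)$ gives
$$M_S^{-1}=\begin{pmatrix}I&0\\ G_SW_{US}&G_S/\sqrt\mu\end{pmatrix},\qquad
\frac1{h(S)}\le1+\|G_SW_{US}\|^2+\frac{\|G_S\|^2}{\mu}.\tag{2}$$

**Proposition 1.** *For every graph, every $S$ and every $r\ge2$:*

*(a) $\sigma^2_{\min}(\delta A+\rho L)\le(1+\sqrt\mu)^2h(S)$ whenever $0<\delta\le1$ and $0<\rho\le\sqrt\mu$;*

*(b) $h(S)\le g(S)$ and $h(S)\le f_r(S)$;*

*(c) if the girth exceeds $3r$, then $f_r(S)\le g(S)$.*

Appendix A contains the proof, which also shows that $h$ is certified by disc alignment. By (c), every upper bound on $g$ applies to local certificates on graphs of large girth.

### 4.2 Analysis of the Best Possible Lower Bound

Our first result is a ceiling that does not depend on where the samples are placed.

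**Proposition 2.** *Let the graph be strongly connected, with stationary distribution $p$. Let $K_*$ be the sum of the $K$ largest entries of $p$, divided by its smallest entry. If $|S|=K<N/2$, then*
$$g(S)\le\mu\left(\frac{\pi K_*}{N-2K}\right)^2.\tag{3}$$
*If $W$ is doubly stochastic, then $K_*=K$.*

The proof is in Appendix B. Section 5 shows that the directed cycle attains (3) asymptotically for fixed $\mu$ as $N/K\to\infty$. In this regime, a modulus bound cannot rate any doubly stochastic graph above the ordinary periodic time axis, however well connected the graph is.

Our second result compares $g$ with the first-order bound on each individual graph.

**Proposition 3.** *On any graph, let $|S|=K$ and $g(S)>0$. There is a set $T\supseteq S$ with*
$$|T|=O\!\left(K\log\Big(N+\frac{\mu}{g(S)}\Big)\right),\qquad h(T)\ge\frac{g(S)}{3+2\mu\Delta}.$$
*The implied constant is absolute.*

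The proof, in Appendix C, establishes existence and makes no claim about running time. Section 5 shows that $\Omega(\log N)$ samples can be necessary when $K=\mu=1$, $\Delta=2$ and $g(S)=\Omega(1/N)$.

### 4.3 Consequences for Sample Selection

A loose bound might still rank sample sets correctly. The next result gives the exact order of the loss when a bound is used as the selection objective.

**Proposition 4.**

*(a) For every graph, every $\mu>0$ and every $1\le K<N$,*
$$\max_{|S|=K}h(S)\ge\frac{f^*}{1000N^2}.$$
*Hence, for any score $b$ with $h\le b\le f$, every $K$-set $\hat S$ maximizing $b$ has $f(\hat S)\ge f^*/(1000N^2)$.*

*(b) Fix $\mu>0$ and $r\ge2$. There are a constant $c$, a fixed budget $K$, and arbitrarily large weighted graphs with out-degree at most 4, in-degree at most 2 and girth above $3r$, with the following property. For any score $b$ with $h\le b\le g$, every $K$-set $\hat S$ maximizing $b$ has*
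$$f(\hat S)\le c\,f^*/N^2.$$

The proof is in Appendix D. Thus $h$, $g$ and $f_r$ all have worst-case selection loss $\Theta(N^2)$ for fixed $\mu$ and $r$. Tightening the first-order bound within either class cannot improve this exponent.

## 5. Examples

We evaluate the bounds analytically on three families. When all out-degrees equal one, $|\tilde Lx|\ge\big|L|x|\big|$ entrywise, so $g=f$.

**Directed Cycles.** Let $N=Km$, and sample every $m$-th node of a directed cycle. Choose $\theta\in(0,\pi/m)$ with $\cot(m\theta/2)=2\mu\sin\theta$. The $m$-periodic signal given by $x_i=\cos(\theta(i-m/2))$ for $0\le i\le m$ satisfies
$$Cx=4\mu\sin^2(\theta/2)\,x.$$
It is positive and $C$ has nonpositive off-diagonal entries, so this is the smallest eigenvalue. For fixed $\mu$, we have $m\theta\to\pi$ as $m\to\infty$. Hence $g(S)=(1-o(1))\mu\pi^2K^2/N^2$, and the constant in (3) is optimal.

**Expanders.** There are arbitrarily large 6-regular graphs with girth $\Omega(\log N)$ and second largest adjacency eigenvalue at most $2\sqrt5$ [16]. Orient one along an Euler tour and use unit weights. Then $W$ is doubly stochastic and $\|L\|\le2$. Write $\bar x$ for the mean of $x$, and let $z=x-\bar x\mathbf 1$. Since $1-\sqrt5/3>1/4$,
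$$x^\top Lx\ge\tfrac14\|z\|^2,\qquad \|Lx\|\ge\tfrac14\|z\|.\tag{4}$$
For any $K$-set $S$ we have $K\bar x^2\le2\|x_S\|^2+2\|z\|^2$. Therefore
$$\|x\|^2\le\frac NK\left(2\|x_S\|^2+48\|Lx\|^2\right).$$

Next, let $x'=(I-A)x$. It vanishes on $K$ nodes, so (4) gives
$$\frac K{4N}\|x'\|^2\le x'^\top Lx'\le\|x'\|\big(\|(Lx)_U\|+2\|x_S\|\big).$$
It follows that
$$\|x\|\le\frac NK\big(9\|x_S\|+4\|(Lx)_U\|\big).\tag{5}$$

Let $\mu\le1$ and $K\le N/4$, and let $r\ge2$ be less than one third of the girth. These estimates and Propositions 1 and 2 give, for *every* $K$-set $S$,
$$\frac{\mu K^2}{97N^2}\le h(S)\le f_r(S)\le g(S)\le\frac{40\mu K^2}{N^2},
\qquad f(S)\ge\frac{\mu K}{48N}.$$
Both classes therefore need $\Omega(\sqrt{KN})$ samples to certify a level that any $K$ samples already achieve. This holds for $r$ up to a constant multiple of $\log N$.

**Cycles with Attached Trees.** Let $\mu=1$ and $n=2^\ell$, and take the cycle $1\to2\to\cdots\to n\to1$. For $0\le t<\ell$, add a complete binary tree with $m_t=n^2/2^t$ leaves. Direct its edges toward its root, and let the root point to node $2^t$. Then $N=\Theta(n^2)$, $\Delta=2$ and $g=f$.

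We claim that $g(\{1\})=\Omega(1/N)$. Put $\eta^2=x_1^2+\|Lx\|^2$. The cycle contributes at most $n^2\eta^2$ to $\|x\|^2$. Let $e_s$ be the norm of $Lx$ on the cycle nodes in $[2^s,2^{s+1})$. Then
$$|x_{2^t}|\le|x_1|+\sum_{s<t}2^{s/2}e_s,$$
and Young's convolution inequality gives the Hardy-type estimate $\sum_tm_tx_{2^t}^2=O(n^2\eta^2)$. The restriction $W_t$ of $W$ to tree $t$ has norm at most $\sqrt2$. On that tree,
$$x-x_{2^t}\mathbf 1=\sum_{k=0}^{\log_2m_t}W_t^k(Lx),$$
and the operator in this sum has norm $O(\sqrt{m_t})=O(n)$. Hence $\|x\|^2=O(N\eta^2)$, as claimed.

Now call tree $t$, together with the cycle nodes in $[2^t,2^{t+1})$, *layer $t$*. Suppose that $T$ misses layers $t,\dots,t+k-1$, where $k\ge1$. Let $x$ equal 1 on tree $t$ and at node $2^t$, decrease linearly along the cycle to 0 at node $2^{t+k}$, and vanish elsewhere. The positive part of $M_Tx$ has squared norm at most $2^{1-t-k}$. If $M_T$ is nonsingular, then $0\le x\le M_T^{-1}(M_Tx)_+$. Since $\|x\|^2\ge m_t$, we get $h(T)\le2^{1-k}/n^2$.

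So $h(T)=\Omega(1/N)$ forces $T$ to meet one of every $O(1)$ consecutive layers, which requires $|T|=\Omega(\log N)$.

## 6. Conclusion

We studied how far the Gershgorin relaxation of directed graph sampling can be tightened. For modulus bounds, and for local certificates on graphs of large girth, the first-order bound is within a constant factor of the best possible after logarithmic oversampling, provided the in-degree and $\mu$ are bounded. These bounds share a sharp quadratic ceiling on doubly stochastic graphs. For fixed $\mu$ and $r$, even the best of them has worst-case selection loss $\Theta(N^2)$.

The results do not cover certificates that use signs around short cycles, long-range blocks, or global spectral information. In particular, they do not cover graph balancing [6] in general. A bound that passes these limits must use such information.

## A. Proof of Proposition 1

**(a)** We may assume that $B=\delta A+\rho L$ is nonsingular. Deleting the off-diagonal entries in its sampled rows gives $\tilde B=(\delta+\rho)A+\rho(I-A)L$. This is $M_S$ with its rows scaled by factors at most $1+\sqrt\mu$. Now apply (1).

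**(b)** Write $M=M_S$. The case $h(S)=0$ is immediate, because each row of $L$ has support of diameter at most 2. Assume $h(S)>0$.

For an admissible $\tilde L$ with unit diagonal, put $\tilde M=A+\sqrt\mu(I-A)\tilde L$. By (1),
$$x^*(A+\mu\tilde L^*\tilde L)x\ge\|\tilde Mx\|^2\ge h(S)\|x\|^2.$$
Thus $h\le g$.

For $h\le f_r$, we use a diagonal certificate of the kind known for positive systems [11], followed by disc alignment as in [12]. For $0\le\tau<h(S)$, let
$$u=\sum_{k\ge0}\tau^k(M^{-1}M^{-\top})^{k+1}\mathbf 1>0.$$
Then $M^\top Mu=\tau u+\mathbf 1$ and $Mu>0$. Let $D$ be the positive diagonal matrix with $Du=Mu$. We have
$$C-\tau I=\mu L^\top AL+(M-D)^\top(M-D)+Y,\qquad Y=M^\top D+DM-D^2-\tau I.$$
The first two terms are sums of 2-local squares. The off-diagonal entries of $Y$ are nonpositive and supported on edges, and $Yu=\mathbf 1$. So the discs of $Y$, scaled by $u$, have positive left-ends. Explicitly,
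$$x^\top Yx=\sum_{i<j}|Y_{ij}|u_iu_j\Big(\frac{x_i}{u_i}-\frac{x_j}{u_j}\Big)^2+\sum_i\frac{x_i^2}{u_i}.$$
This gives a 2-local certificate of level $\tau$.

**(c)** Let $\tilde L$ have unit diagonal, and write $\tilde L_{ij}=\omega_{ij}L_{ij}$ on each edge $(i,j)$. There are no opposite edges, so we may set $\omega_{ji}=\overline{\omega_{ij}}$. For nodes at distance at most $r$, let $\Omega_{ij}$ be the product of these phases along the unique shortest path from $i$ to $j$. Set $\Omega_{ij}=0$ for other pairs.

If $i,j,k$ are pairwise within distance $r$, their three shortest paths have at most $3r$ edges in total, and so form a tree. Therefore
$$\Omega_{ij}=\overline{\Omega_{ki}}\,\Omega_{kj}.$$
Hence, for every $r$-local PSD block $B$, the entrywise product $\Omega\circ B$ is a diagonal unitary conjugate of $B$, and is PSD. The same identity, applied to the support of each row, gives $\Omega\circ(L^\top L)=\tilde L^*\tilde L$.

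Multiplying a certificate of level $\tau$ entrywise by $\Omega$ now shows that $A+\mu\tilde L^*\tilde L-\tau I$ is PSD. ∎

## B. Proof of Proposition 2

We begin with the polygon argument of [8]. For $\xi\ge0$, define
$$\psi_{vj}(\xi)=2|L_{vj}|\xi_j-\sum_i|L_{vi}|\xi_i,\qquad \phi_v(\xi)=\max\{0,\max_j\psi_{vj}(\xi)\}.$$
For each row $v$, at most one $j$ has $\psi_{vj}>0$. We call it the *pivot* of $v$. Note that
$$\psi_{vv}=(L\xi)_v,\qquad \psi_{vj}=W_{vj}\xi_j-\xi_v-\sum_{i\ne j}W_{vi}\xi_i\quad(j\ne v).\tag{6}$$
In particular, a pivot $j\ne v$ satisfies $\xi_j>\xi_v$.

**Lemma 1.** *For every $\xi\ge0$ there is a matrix $\tilde L$ with $|\tilde L|=|L|$ and $|\tilde L\xi|=\phi(\xi)$. Hence $g(S)\|\xi\|^2\le\mu\|\phi(\xi)\|^2$ whenever $\xi_S=0$.*

*Proof.* Treat each row separately. If one of the lengths $|L_{vj}|\xi_j$ exceeds the sum of the others, point it opposite to all of them. Otherwise the lengths are the sides of a closed, possibly degenerate, polygon, whose directions supply the phases. ∎

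We now construct a suitable $\xi$. The estimate uses level sets, in the spirit of [13].

**Choice of the signal.** Put $a=\pi K_*/(N-2K)$ and $\epsilon(t)=a\sqrt{1-t^2}$. Let $\xi$ maximize $\mathbf 1^\top\xi$ over the nonempty compact set
$$\{\xi\in[0,1]^N:\ \xi_S=0,\ \ \psi_{vj}(\xi)\le\epsilon(\xi_j)\text{ for all }v,j\}.$$
Let $J=\{j\notin S:\xi_j<1\}$. Increasing $\xi_j$ cannot violate a constraint $(v,i)$ with $i\ne j$. So each $j\in J$ has a row $v(j)$ with
$$\psi_{v(j)j}(\xi)=\epsilon(\xi_j)>0.$$
Pivots are unique, so $j\mapsto v(j)$ is injective. Also $\xi_{v(j)}\le\xi_j$.

**A level-set inequality.** Fix $t\in(0,1]$. Let $J_t=\{j\in J:\xi_j<t\}$ and $d=(t\mathbf 1-\xi)_+$. The support of $d$ is $S\cup J_t$. It consists of the rows $v(J_t)$ and a set $F$ of exactly $K$ other nodes.

Let $j\in J_t$ and $v=v(j)$. Since $d\ge t\mathbf 1-\xi$ with equality at $v$, we have $(Ld)_v\le-(L\xi)_v$. By (6), the right side equals $-\epsilon(\xi_j)$ if $v=j$, and equals $2W_{vj}\xi_j-2\xi_v-\epsilon(\xi_j)$ otherwise. Stationarity gives $p_vW_{vj}\le p_j$. In both cases,
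$$p_v(Ld)_v\le-p_{\min}\epsilon(\xi_j)+2p_j\xi_j-2p_v\xi_v.$$
For $v\in F$ we have $(Ld)_v\le t-\xi_v$. Outside the support of $d$ we have $(Ld)_v\le0$.

Because $\xi_S=0$,
$$\sum_{j\in J_t}\big(p_j\xi_j-p_{v(j)}\xi_{v(j)}\big)=\sum_{v\in F}p_v\xi_v.$$
Summing the row inequalities and using $p^\top Ld=0$ therefore yields
$$\sum_{j\in J_t}\epsilon(\xi_j)\le\frac1{p_{\min}}\sum_{v\in F}p_v(t+\xi_v)\le2K_*t.\tag{7}$$

**Evaluation.** Multiply (7) by $t/\sqrt{1-t^2}$ and integrate over $(0,1)$. This gives
$$a\sum_{j\in J}(1-\xi_j^2)\le\frac{\pi K_*}2,\qquad\text{that is,}\qquad\sum_{j\in J}(1-\xi_j^2)\le\frac N2-K.$$
Thus $\|\xi\|^2=N-K-\sum_{j\in J}(1-\xi_j^2)\ge N/2$.

A row with $\xi_v=1$ has no pivot, by (6) and $\epsilon(1)=0$. Among the other rows, $v(j)$ has $\phi_{v(j)}=\epsilon(\xi_j)$, and the remaining $K$ have $\phi_v\le a$. Hence
$$\|\phi(\xi)\|^2\le a^2\Big(\frac N2-K\Big)+a^2K\le a^2\|\xi\|^2.$$
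Lemma 1 now gives (3). ∎

## C. Proof of Proposition 3

We locate $K$ paths on which the pivots are off the diagonal, and then add samples along them at dyadic scales.

**Two weight vectors.** Put $\tau=g(S)/(2\mu)$. By Lemma 1, $\|\phi(\xi)\|^2\ge2\tau\|\xi\|^2$ on the cone $\{\xi\ge0:\xi_S=0\}$. So the function
$$\Phi(\xi)=\tfrac12\|\phi(\xi)\|^2-\tfrac\tau2\|\xi\|^2-\mathbf 1^\top\xi$$
has a minimizer $\xi$ on this cone. From $\Phi(\xi)\le\Phi(0)=0$ we get $\|\xi\|\le2\sqrt N/\tau$. Put $\zeta=\phi(\xi)$.

The function $\|\phi\|^2=\sum_{v,j}(\psi_{vj})_+^2$ is continuously differentiable. For $j\notin S$, let $R_j$ be the set of rows with pivot $j$. The optimality condition $\partial_j\Phi\ge0$ reads
$$\sum_{v\in R_j}|L_{vj}|\zeta_v-\sum_{v\notin R_j}|L_{vj}|\zeta_v\ge\tau\xi_j+1.\tag{8}$$
So we can choose $v(j)\in R_j$ with $\zeta_{v(j)}\ge1/N$. The map $v$ is injective, and
$$1/N\le\zeta_{v(j)}\le\xi_j\le2\sqrt N/\tau.\tag{9}$$

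**The paths.** Call $j$ *fixed* if $v(j)=j$. For every other $j\notin S$, draw an arrow $v(j)\to j$. Each node has at most one incoming and one outgoing arrow, fixed nodes have none, and $\xi$ strictly increases along arrows. Thus the non-fixed nodes form $K$ disjoint paths, possibly single nodes, that start in $S$. Their last nodes are exactly the rows outside the image of $v$.

Let $T_0$ consist of $S$, these last nodes, and their pivots where they exist. Then $|T_0|\le3K$, and $R_j=\{v(j)\}$ for $j\notin T_0$. For an arrow $k\to i$ with $i\notin T_0$, inequality (8) becomes
$$W_{ki}\zeta_k-\zeta_i-\sum_{u\ne k}W_{ui}\zeta_u\ge\tau\xi_i+1.\tag{10}$$
In particular, $\zeta_i<\zeta_k$.

**The new samples.** Deleting $T_0$ leaves at most $2K$ subpaths. Along each, $\xi$ increases and $\zeta$ decreases, both within the range in (9). Split each subpath into maximal *blocks* on which $\lfloor\log_2\xi_i\rfloor$ and $\lfloor\log_2\zeta_i\rfloor$ are both constant. By monotonicity, each subpath has $O(\log(N+1/\tau))$ blocks.

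Let $T$ consist of $T_0$ and the first and last node of every block. It has the stated size. Let $U$ be its complement. If $U$ is empty, then $h(T)=1$ and we are done.

**Comparison with the first-order system.** Define $y$ and $z$ as follows:

- On $T$, put $y=z=0$.
- At a fixed node $i\in U$, put $y_i=\xi_i$ and $z_i=\zeta_i$.
- At an interior node $i$ of a block with first node $\alpha$ and last node $\beta$, put $y_i=\xi_\beta-\xi_i$ and $z_i=\zeta_\alpha-\zeta_i$.

Both $\xi$ and $\zeta$ vary by less than a factor 2 in a block, so $0\le y\le\xi$ and $0\le z\le\zeta$. We claim that
$$(Ly)_i\ge\zeta_i,\qquad (L^\top z)_i\ge\tau\xi_i\qquad(i\in U).\tag{11}$$

At a fixed node, $(Ly)_i\ge(L\xi)_i=\zeta_i$. Also $(L^\top z)_i\ge(L^\top\zeta)_i\ge\tau\xi_i$, by (8) with $R_i=\{i\}$.

At an interior node with arrows $k\to i\to j$, the formulas $y_j=\xi_\beta-\xi_j$ and $z_k=\zeta_\alpha-\zeta_k$ hold even if $j=\beta$ or $k=\alpha$. Then (6) and (10) give
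$$(Ly)_i\ge(1-W_{ij})\xi_\beta+\zeta_i,\qquad (L^\top z)_i\ge(1-W_{ki})\zeta_\alpha+\tau\xi_i.$$
This proves (11).

By (9), both $\xi_U$ and $\zeta_U$ are positive. So (11) shows that $G_T$ exists and that
$$G_T\zeta_U\le\xi_U,\qquad G_T^\top\xi_U\le\zeta_U/\tau.$$
The nonnegative matrix $G_TG_T^\top$ therefore maps $\xi_U$ to at most $\xi_U/\tau$, which gives $\|G_T\|^2\le1/\tau$. Finally, (2) and $g(S)\le1$ yield
$$\frac1{h(T)}\le1+\frac{2\mu\Delta+2}{g(S)}\le\frac{3+2\mu\Delta}{g(S)}.\qquad ∎$$

## D. Proof of Proposition 4

Part (a) rests on the following lemma. Its proof combines maximum-volume pivoting [14] with the random selection of a diagonally dominant subset, as used in [15].

**Lemma 2.** *Let $\sigma>0$ be the $(K+1)$-th smallest singular value of $L$. Some $K$-set $S$ has $\|G_S\|\le31N/\sigma$.*

*Proof.* Put $a=\sigma/6$. Let $\operatorname{vol}(T)$ be the principal minor of $L$ on the complement of $T$, with the empty minor equal to 1. Choose $T$ to maximize $a^{|T|}\operatorname{vol}(T)$ over all node sets. The maximum is positive, so $T\ne\emptyset$ and $G=G_T$ exists. With $U$ the complement of $T$, put
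$$P=GW_{UT},\qquad E=W_{TU}G,\qquad Z=L_{TT}-W_{TU}GW_{UT}.$$
The matrix $P$ is row-stochastic. The Schur complement $Z$ is the Laplacian of the walk observed on $T$, so it has zero row sums and nonpositive off-diagonal entries.

Let $s\in T$ and $j\in U$. By the Schur complement formulas, removing $s$, adding $j$, or doing both multiplies $\operatorname{vol}(T)$ by $Z_{ss}$, $G_{jj}$, or $Z_{ss}G_{jj}+P_{js}E_{sj}$, respectively. Maximality gives
$$Z_{ss}\le a,\qquad G_{jj}\le1/a,\qquad Z_{ss}G_{jj}+P_{js}E_{sj}\le1.\tag{12}$$
In particular, all entries of $G$ are at most $6/\sigma$. If $|T|\le K$, any $K$-set containing $T$ proves the lemma. Assume $|T|=K+k$ with $k\ge1$. We will remove $k$ nodes.

Let $w$ be the probability that the walk from $s$ visits $j$ before returning to $T$. Then $E_{sj}=wG_{jj}$. Also $Z_{ss}$, the probability that the first return to $T$ is not at $s$, is at least $w(1-P_{js})$. Hence
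$$E_{sj}(1-P_{js})\le Z_{ss}G_{jj}.$$
With (12), this gives $E_{sj}\le1$ always, and $E_{sj}\le2Z_{ss}/a$ when $P_{js}\le1/2$. Put $n_s=1+|\{j:P_{js}>1/2\}|$. Then $\sum_sn_s\le N$, and
$$1+\sum_jE_{sj}^2\le n_s+4NZ_{ss}^2/a^2.\tag{13}$$

The matrix $L$ maps $(y,Py)$ to $(Zy,0)$, and $\|(y,Py)\|\ge\|y\|$. By the min-max theorem, $Z$ has at least $k$ singular values that are at least $\sigma$. Row $s$ of $Z$ has squared norm at most $2Z_{ss}^2$, so $\sum_sZ_{ss}^2\ge k\sigma^2/2$.

Call $s$ *good* if $Z_{ss}^2\ge\sigma^2n_s/(4N)$. The other nodes contribute at most $\sigma^2/4$ to this sum, and each good node contributes at most $\sigma^2/36$. So there are at least $9k$ good nodes.

Select each good node independently with probability $1/4$. Given that $s$ is selected, Markov's inequality shows that, with probability at least $1/2$, the other selected nodes carry at most half of its off-diagonal weight in $Z$. The expected number of selected nodes with this property is at least $9k/8$. Hence some set $J$ of $k$ good nodes satisfies
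$$\sum_{s'\in J\setminus\{s\}}|Z_{ss'}|\le Z_{ss}/2\qquad(s\in J).$$
Consequently, $Z_{JJ}^{-1}\operatorname{diag}(Z_{ss})$ is nonnegative with row sums at most 2.

Let $S=T\setminus J$. Block inversion in the order $(J,U)$ gives
$$G_S=\begin{pmatrix}0&0\\0&G\end{pmatrix}+\begin{pmatrix}I\\P_{UJ}\end{pmatrix}Z_{JJ}^{-1}\begin{pmatrix}I&E_{JU}\end{pmatrix}.$$
Each row of the second term is a nonnegative combination, of total weight at most 2, of the rows of $(I\ \ E_{JU})$ divided by their $Z_{ss}$. By (13) and goodness, these scaled rows have squared norm at most $148N/\sigma^2$. Every row of $G_S$ therefore has norm at most $(6+2\sqrt{148})\sqrt N/\sigma\le31\sqrt N/\sigma$, and the lemma follows. ∎

**Proof of (a).** For any $K$-set, the span of the $K+1$ lowest right singular vectors of $L$ contains a nonzero signal vanishing on that set. Thus $f^*\le\min\{1,\mu\sigma^2\}$. Take $S$ from Lemma 2. Since $G_SW_{US}$ is row-stochastic, (2) gives
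$$\frac1{h(S)}\le1+N+\frac{961N^2}{\mu\sigma^2}\le\frac{1000N^2}{f^*}.$$
A maximizer $\hat S$ of $b$ then satisfies $f(\hat S)\ge b(\hat S)\ge b(S)\ge h(S)$. ∎

**Proof of (b).** We build a graph in which one sample measures the mean of an expander, while a single sign change erases that measurement. Implied constants depend only on $\mu$ and $r$, and $n$ is large relative to $K\ge2$.

*Base network.* Let $X$ be an expander from Section 5, with $n$ nodes and Laplacian $L_X$. Put $q=n^{-1/2}$ and $\theta=K^2q/n$. Define a matrix $Q$ with zero row sums, where $-Q_{vw}$ is the rate from $v$ to $w$, on three groups of nodes:

- On $X$, use the rows of $qL_X$.
- Take $m$ nodes of $X$, where $m>n/2$ is a power of two, as the leaves of a complete binary tree. Each of its $m-1$ internal *tree nodes* has rate $1/4$ to each child.
- Add a *chain* $t_1,\dots,t_{K-1}$ with rate $\theta$ from each node to the next. The last node has rate $\theta/2$ to each of two nodes $o,o'\in X$.

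All diagonal entries of $Q$ are at most $1/2$, and all in-degrees are at most 5. At a tree node $u$, the value $y_u$ is the average of its children's values plus $2(Qy)_u$. This averaging operator has norm $2^{-1/2}$, so
$$\|y_{\rm tree}\|=O\big(\|y_X\|+\|(Qy)_{\rm tree}\|\big).\tag{14}$$

*The graph.* Place each base node $v$ on its own directed cycle of length $6(3r+1)$. For every $w$ with $Q_{vw}<0$, add an edge of weight $|Q_{vw}|$ from $v$ to a separate entry node on the cycle of $w$. On each cycle, keep the base node and the entry nodes more than $3r$ steps apart. Give the cycle edge leaving $v$ weight $1-Q_{vv}$, and give the other cycle edges weight 1.

The graph has the required degrees, every node can reach $X$, and $N=\Theta(n)$. An undirected cycle that uses an added edge must continue from its entry node for more than $3r$ steps. So the girth exceeds $3r$.

*Transfer of estimates.* For a sample set $S$, let $\bar S$ be the set of base nodes whose cycles meet $S$. Extend a base signal $y$ to be constant on each cycle. Applying $L$ gives $Qy$ on the base nodes and zero elsewhere. This remains true if phases are placed on the off-diagonal entries of $Q$ and on the corresponding added edges. Hence, for any such phased matrix $\tilde Q$ and any nonzero $y$ vanishing on $\bar S$,
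$$f(S)\le\mu\frac{\|Qy\|^2}{\|y\|^2},\qquad g(S)\le\mu\frac{\|\tilde Qy\|^2}{\|y\|^2}.\tag{15}$$

Conversely, let $x$ be any signal, let $y$ be its restriction to the base nodes, and let $e$ be the restriction of $Lx$ to the other nodes. Summing along the cycles shows that $x$ is within $O(\|e\|)$ of the extension of $y$. Since $\|L\|=O(1)$, the base rows of $Lx$ are within $O(\|e\|)$ of $Qy$. Therefore, if $S$ consists of base nodes, $R\ge1$, and all $y$ satisfy
$$\|y\|\le R\eta,\qquad \eta=\|y_S\|+\|Qy\|,\tag{16}$$
then $f(S)=\Omega(R^{-2})$. If (16) holds with the rows in $S$ omitted from $Qy$, then $h(S)=\Omega(R^{-2})$.

We now make four estimates.

1. *The optimum is $\Omega(q^2)$.* Sample the chain and the tree root. Let $\bar y$ be the mean of $y$ on $X$. By (4), $\|y_X-\bar y\mathbf 1\|\le4\eta/q$. The root value differs from the mean of the leaves by $2\sum_u2^{-\operatorname{depth}(u)}(Qy)_u$, which is at most $3\eta$ in modulus. Hence
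$$|\bar y|\le4\eta+\frac{4\eta}{q\sqrt m}\le10\eta.$$
With (14), this proves (16) with $R=O(1/q)$.

2. *Any $K$-set $S_0\subset X$ has $h(S_0)=\Omega(Kq^2/n^2)$.* Omit the rows in $S_0$ from $\eta$. By (5), $\|y_X\|\le13n\eta/(Kq)$. Summing along the chain gives
$$\|y_{\rm chain}\|\le\sqrt K\,\|y_X\|+K\eta/\theta.$$
With (14), this proves (16) with $R=O\big(n/(\sqrt K q)\big)$.

3. *If $|S|=K$ and $\bar S$ contains the chain, then $g(S)=O(q^2/n^2)$.* The set $\bar S$ has at most one further node.

   Suppose it is a tree node $s$. Put $y=1$ on $X$, put $y=0$ on the chain and at $s$, and let every other tree node average its children. Flip the sign of one edge leaving $s$ and of one edge leaving $t_{K-1}$. Then $\tilde Qy=0$, so $g(S)=0$.

   Otherwise, choose three nodes of $X$ that include $o$, $o'$ and $\bar S\cap X$. Appendix B supplies a nonzero $\xi$ vanishing on them, and phases with $\|\tilde L_X\xi\|\le3\pi\|\xi\|/(n-6)$. Extend $\xi$ by zero on the chain and by averaging on the tree, and apply (15).

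4. *If $\bar S$ misses a chain node, then $f(S)\le2\mu\theta^2$.* Apply (15) to the indicator of that node.

Fix $K$ so large that the lower bound in estimate 2 exceeds the upper bound in estimate 3. Since $h\le b\le g$, the set $S_0$ then scores higher than every set covered by estimate 3. Every maximizer $\hat S$ of $b$ therefore falls under estimate 4. Together with estimate 1, this gives
$$\frac{f(\hat S)}{f^*}=O\Big(\frac{\theta^2}{q^2}\Big)=O\Big(\frac{K^4}{N^2}\Big).$$
As $K$ depends only on $\mu$ and $r$, part (b) follows. ∎
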